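\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\BR}{\mathbb R}
\newcommand{\cE}{\mathcal E}\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}
\newcommand{\up}{{\uparrow}}\newcommand{\dn}{{\downarrow}}
\newcommand{\si}{\sigma}\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}\newcommand{\ep}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\wh}{\widehat}

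\begin{document}

\title[Approximate reduction of poset-causal systems]{Approximate Kalman reduction for poset-causal systems:\ Hankel singular values, error bounds and geometric means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stable system with Hankel singular values $\si_1\ge\si_2\ge\cdots$ can be reduced to $k$ states with $H_\infty$ error at most $\de_k=\sum_{i>k}\si_i$. We ask how many states are needed if the system is poset-causal and has to remain so. With $p$ subsystems $kp$ states suffice, and on a chain $kp$ states can be necessary, even to reach a given multiple of $\de_k$. For coordinated linear systems and their duals we show that $p$ can be traded for $\La=\log(\de_0/\de_k)$: the error $7\de_k$ is reached with $O(k(1+\La))$ states, whatever the number of subsystems. For fixed $k$ and $c>1$, the worst-case number of states needed for the error $c\de_k$ grows like $\La/\log\La$. The first bound extends, with larger constants, to all posets whose Hasse diagram is a forest. For removing one state from a system on a chain, and for reducing a coordinated system with a single simple pole to any order, the worst-case error is exactly a geometric mean of the leading Hankel singular values.
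\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Models of irrigation channels, power grids and other networks are assembled from many subsystems, and they often have more states than can be used in design. A reduced model is most useful when it is again a network with the same lines of communication. If these are described by a partial order, one arrives at the poset-causal systems of Shah and Parrilo \cite{SP08}. They include the coordinated linear systems of \cite{RvS08,KRvS12}, in which information flows away from the roots of a forest.

Let $\cP=(P,\succeq)$ be a poset with $p$ elements. A poset-causal system over $\cP$ is given by
\begin{equation}\label{eqSys}
\dot x_i=\sum_{j\succeq i}(A_{ij}x_j+B_{ij}u_j),\qquad
y_i=\sum_{j\succeq i}(C_{ij}x_j+D_{ij}u_j),\qquad i\in P.
\end{equation}
Ter Horst and Zeelie \cite{tHZ20} constructed a Kalman reduction for these systems. They replace the reachable and unobservable subspaces by direct sums of subspaces of the local state spaces, and obtain a poset-causal compression with the same transfer function. Obstructions to structured minimal realizations appear in \cite{LKR13}, and Kalman decompositions for general networks were recently obtained in \cite{MS26}. All these results are exact. They do not remove states that are only nearly unreachable or nearly unobservable.

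Without structure, the Kalman reduction is the limiting case of a quantitative theory. Let $\si_1\ge\si_2\ge\cdots$ be the Hankel singular values of a stable system, and put
\[
\de_k=\sum_{i>k}\si_i,\qquad \ga_k=(\si_1\si_2\cdots\si_k)^{1/k}.
\]
Balanced truncation to $k$ states has $H_\infty$ error at most $2\de_k$ \cite{E84,G84}, and Glover's method achieves $\de_k$. The distance in the Hankel norm to the systems with fewer than $k$ states is $\si_k$ \cite{AAK71,G84}.

Several methods of approximate reduction preserve an interconnection structure. Structured balanced truncation \cite{BDG96,SM09} uses block diagonal solutions of Lyapunov inequalities, which exist for stable block triangular systems, cf.\ \cite{SA16}. Its error bound is expressed in generalized singular values that depend on the realization and on the solutions chosen. Other methods balance the subsystems by means of the global Gramians \cite{VV08}, bound the global error by the errors of the subsystems \cite{RS07}, or add up the errors of successive projections \cite{LZ26}. We are not aware of a result that answers the following question.

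\smallskip
\emph{If the ordinary Hankel singular values of a poset-causal system decay, is it close to a poset-causal system with few states, regardless of the number of subsystems?}
\smallskip

We count the total number of states. The approximant need not be a compression of the given system, and it may distribute its states differently over the subsystems.

In the most literal sense the answer is no. Reducing each downstream system separately gives the error $\de_k$ with $kp$ states. Example \ref{E:Chain} shows that on a chain all $kp$ states may be needed, even if a large multiple of $\de_k$ is tolerated. Our main results show that for coordinated linear systems, and for their duals, this only happens when $\La=\log(\de_0/\de_k)$ is large.
\begin{itemize}
\item Every number of states $m\ge k\max\{40,16\La\}$ suffices for the error
\[
\bigl(2+12(k/m)^{1/4}\bigr)\de_k<7\de_k .
\]
If $\si_i=O(i^{-\alpha})$ with $\alpha>1$, then $m$ states give the error $O(m^{1-\alpha})$, which is the rate of the classical bound (Theorem \ref{T:Main}, Corollary \ref{C:Main}).
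\item For fixed $k$ and $c>1$, the worst-case number of states needed for the error $c\de_k$ lies between two constant multiples of $\La/\log\La$ as $\La\to\infty$ (Theorem \ref{T:Sharp}).
\end{itemize}
The constants do not depend on the number of subsystems or on the dimensions of the input, state and output spaces. Bounds of the first type also hold when the Hasse diagram is any forest, and, with constants depending on the width, for all posets. Some dependence on the poset cannot be avoided.

The logarithm reflects the fact that the geometric mean $\ga_k$ takes over the role of $\si_k$. For every finite list of Hankel singular values there is a system on a chain that is at distance at least $\ga_k$ from all poset-causal systems with fewer than $k$ states. In Theorem \ref{T:Geo} we prove the matching upper bound for systems with $k$ states on a chain, and for coordinated systems with a single simple pole. If the Hasse diagram is a forest, the upper bound holds in the Hankel norm up to factors $O(\log k)$ in the order and in the error.

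The main proof selects nested shift invariant subspaces by applying the Adamjan--Arov--Krein theorem to the upstream systems, and charges the selected states to a log-determinant. This type of accounting is known from online matrix approximation \cite{CMP16}, and growing a subspace whenever a residual becomes too large is the principle of online principal component analysis \cite{KL15}. The approximant itself is an expansion in rational orthonormal functions, as in \cite{HVW05}.

The paper is arranged as follows. Section \ref{S:Prelim} contains notation and the classical facts that we use. In Section \ref{S:Local} we attach Hankel singular values to a single subsystem and obtain a quantitative form of the reduction in \cite{tHZ20}. The main results are proved in Section \ref{S:Main} and extended to other posets in Section \ref{S:Other}. Section \ref{S:Geo} deals with geometric means.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
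\section{Poset-causal systems and Hankel operators}\label{S:Prelim}

\subsection{Order structures and transfer functions}
All spaces are real. The local input, state and output spaces in \eqref{eqSys} are $\cU_i$, $\cX_i$ and $\cY_i$, and they may be zero. Following \cite{tHZ20}, we write $\up j=\{i\colon i\succeq j\}$, $\dn j=\{i\colon j\succeq i\}$ and $\cU_S=\bigoplus_{i\in S}\cU_i$. For a block matrix $G$, the submatrix with rows in $R$ and columns in $S$ is $G(R,S)$. The same submatrix, padded with zeros to the size of $G$, is $G[R,S]$.

We call $\cP$ an \emph{out-forest} if each $\up j$ is a chain, and an \emph{in-forest} if each $\dn j$ is a chain. Coordinated linear systems are the systems over out-forests, and their duals are the systems over in-forests. The condition that \emph{the Hasse diagram is a forest} refers to the undirected graph and is weaker than both. In that case a set of nodes is called \emph{connected} if it spans a subtree.

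A matrix function is \emph{stable} if it is real rational and proper and has its poles in the open left half plane. A stable $G$ is \emph{$\cP$-causal} if $G(i,j)=0$ unless $j\succeq i$. Its \emph{$\cP$-order} is the least value of $\sum_i\dim\cX_i$ over all systems \eqref{eqSys} with transfer function $G$ and $A$ Hurwitz. We study
\[
\cE_m(G)=\inf\{\|G-\wh G\|_\infty\colon \wh G\text{ has $\cP$-order at most }m\}.
\]
The $\cP$-order is subadditive. If a stable function is supported on $\dn v\times\up v$, then its $\cP$-order equals its McMillan degree, because all states can be placed at $v$. In particular, every $\cP$-causal function has finite $\cP$-order. Transposing $G$ and passing to the dual poset changes neither the order nor $\cE_m$.

\subsection{Hankel operators}
For an operator $T$ of finite rank, $\si_i(T)$ denotes its singular values, continued by zeros, and $\de_k(T)=\sum_{i>k}\si_i(T)$. The trace norm and the Hilbert--Schmidt norm are $\|T\|_1$ and $\|T\|_2$. Restrictions and compressions do not increase singular values.

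Let $G$ be stable, and let $g$ be the impulse response of $G-G(\infty)$. The Hankel operator of $G$ acts between $L^2$ spaces on $\BR_+$ by
\[
(H_Gu)(t)=\int_0^\infty g(t+\tau)u(\tau)\,d\tau .
\]
When $G$ is fixed we write $H=H_G$, $\si_i=\si_i(H)$ and $\de_k=\de_k(H)$. These numbers are the same for $G^\intercal$. We use three classical facts, see \cite{AAK71} and \cite[Sections 7 and 9]{G84}.
\begin{itemize}
\item[(H1)] The rank of $H_G$ is the McMillan degree of $G$. Moreover, $\|H_G\|\le\|G\|_\infty$ and $\|G-G(\infty)\|_\infty\le2\|H_G\|_1$.
\item[(H2)] For $k\ge0$ there is a stable $\wh G$ of degree at most $k$ with $\|H_G-H_{\wh G}\|=\si_{k+1}$.
\item[(H3)] For $k\ge0$ there is a stable $\wh G$ of degree at most $k$ with $\|G-\wh G\|_\infty\le\de_k$.
\end{itemize}

\subsection{Block matrices and forests}
The next two lemmas are standard. The first starts with a block form of Weyl's inequalities.

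\begin{lem}\label{L:Blocks}
Let $T=[T_{ab}]$ be a square block operator matrix of finite rank with respect to orthogonal decompositions of its domain and codomain.
\begin{itemize}
\item[(i)] Let $T$ be block triangular, with block diagonal part $T^\circ$. Then $\prod_{i\le k}\si_i(T^\circ)\le\prod_{i\le k}\si_i(T)$ for all $k$, and for all $\ep,r>0$
\[
\sum_i\log\bigl(1+\si_i(T^\circ)^r/\ep^r\bigr)\le\sum_i\log\bigl(1+\si_i(T)^r/\ep^r\bigr).
\]
\item[(ii)] If $T_a$ are the block rows, or the block columns, of $T$, then $\sum_a\de_k(T_a)^2\le\de_k(T)^2$. Furthermore, $\sum_a\de_k(T_{aa})\le\de_k(T)$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
(i) We may assume $\si_k(T^\circ)>0$. Choose Schmidt pairs $(u_i,v_i)$ for the $k$ largest singular values of $T^\circ$, each belonging to one diagonal block. When the pairs are sorted by block, the matrix $[\langle Tv_j,u_i\rangle]$ is triangular with these singular values on its diagonal. It is a compression of $T$, so its determinant is at most $\prod_{i\le k}\si_i(T)$. The second claim follows by weak majorization \cite[Section II.3]{B97}, since $t\mapsto\log(1+e^{rt}/\ep^r)$ is convex and increasing.

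(ii) Split the Schmidt expansion as $T=L+R$, where $L$ has rank at most $k$ and $R=\sum_{i>k}\si_i(T)u_iv_i^*$. Let $u_{i,a}$ and $v_{i,a}$ be the components of $u_i$ and $v_i$. For block rows we have
\[
\de_k(T_a)\le\|R_a\|_1\le\sum_{i>k}\si_i(T)\|u_{i,a}\|,\qquad
\de_k(T_{aa})\le\sum_{i>k}\si_i(T)\|u_{i,a}\|\,\|v_{i,a}\|.
\]
Now use the Minkowski and Cauchy--Schwarz inequalities, respectively. For columns, take adjoints.
\end{proof}

\begin{lem}\label{L:Forest}
Suppose that the Hasse diagram of $\cP$ is a forest.
\begin{itemize}
\item[(i)] Disjoint connected sets $S_1,\ldots,S_q$ can be numbered so that $[H(S_a,S_b)]_{a,b}$ is block triangular for every $\cP$-causal $G$.
\item[(ii)] If a family of connected sets does not have $q$ pairwise disjoint members, then some set of fewer than $q$ nodes meets all its members.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
(i) Contracting each $S_a$ to a point leaves an oriented forest. It has no directed cycles, so it can be sorted topologically.

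(ii) Root each tree. Take a member whose top node $v$, the one nearest to the root, is as deep as possible. Every member that meets it contains $v$. Select $v$, discard the members containing $v$, and repeat. The members taken in this process are pairwise disjoint.
\end{proof}

The following bound is our point of comparison.

\begin{prop}\label{P:Trivial}
For every poset with $p$ elements and every $\cP$-causal $G$ we have $\cE_{kp}(G)\le\de_k$.
\end{prop}

\begin{proof}[\bf Proof]
Apply (H3) to each $G(\dn j,j)$ and place the resulting states at $j$. The squared norm of the error is at most the sum of the squared norms of its block columns. By Lemma \ref{L:Blocks}(ii) this sum is at most $\de_k^2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local Hankel singular values}\label{S:Local}

In this section $\cP$ is arbitrary. Consider a system \eqref{eqSys} with $A$ Hurwitz, transfer function $G$, controllability Gramian $\Gamma$ and observability Gramian $\Omega$. Fix $j\in P$ and put $a=\up j\setminus\{j\}$ and $b=\dn j\setminus\{j\}$. We abbreviate $\Gamma(j,a)$ to $\Gamma_{ja}$, and so on, and write $^+$ for the Moore--Penrose inverse.

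\begin{defn}
The \emph{local Hankel singular values} $\tau_{j,1}\ge\tau_{j,2}\ge\cdots$ at $j$ are the square roots of the eigenvalues of $\Gamma_j\Omega_j$, where
\[
\Gamma_j=\Gamma_{jj}-\Gamma_{ja}\Gamma_{aa}^+\Gamma_{aj},\qquad
\Omega_j=\Omega_{jj}-\Omega_{jb}\Omega_{bb}^+\Omega_{bj}.
\]
\end{defn}

Such Schur complements were used in \cite{LC92} for frequency weighted reduction. In our setting the couplings between the other subsystems may be adjusted as well, and this gives an error bound of the classical form.

\begin{thm}\label{T:Local}
For every $r\ge0$ there is a poset-causal system with Hurwitz state matrix, at most $r$ states at $j$ and the same state spaces at the other nodes, whose transfer function satisfies $\|G-\wh G\|_\infty\le\sum_{i>r}\tau_{j,i}$.
\end{thm}

\begin{proof}[\bf Proof]
Apply the changes of coordinates $x_j\mapsto x_j-\Gamma_{ja}\Gamma_{aa}^+x_a$ and then $x_b\mapsto x_b+\Omega_{bb}^+\Omega_{bj}x_j$. Both preserve the form \eqref{eqSys}. The first does not alter $\Omega(\dn j,\dn j)$, and the second does not alter $\Gamma(\up j,\up j)$. Hence we may assume
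\begin{equation}\label{eqNormal}
\Gamma_{ja}=0,\quad \Gamma_{jj}=\Gamma_j,\quad \Omega_{bj}=0,\quad \Omega_{jj}=\Omega_j .
\end{equation}
Put $B_j=B(j,\up j)$, $B_a=B(a,\up j)$, $C_j=C(\dn j,j)$ and $C_b=C(\dn j,b)$. The blocks $(j,a)$ and $(j,j)$ of the Lyapunov equation for $\Gamma$ read
\[
A_{ja}\Gamma_{aa}=-B_jB_a^\intercal,\qquad A_{jj}\Gamma_j+\Gamma_jA_{jj}^\intercal+B_jB_j^\intercal=0 .
\]
The matrix $\Gamma_{aa}$ is the Gramian of $(A_{aa},B_a)$, so its range contains that of $(sI-A_{aa})^{-1}B_a$. With $F=-B_a^\intercal\Gamma_{aa}^+$ we get
\[
B_j+A_{ja}(sI-A_{aa})^{-1}B_a=B_j\Theta(s),\qquad \Theta(s)=I+F(sI-A_{aa})^{-1}B_a .
\]
After restriction to the reachable subspace, this is the usual formula for the all-pass function of a controllable pair. So $\Theta$ is unitary on the imaginary axis. Dually, $\Omega_j$ is the observability Gramian of $(C_j,A_{jj})$, and with $K=-\Omega_{bb}^+C_b^\intercal$ we have
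\[
C_j+C_b(sI-A_{bb})^{-1}A_{bj}=\Xi(s)C_j,\qquad \Xi(s)=I+C_b(sI-A_{bb})^{-1}K,
\]
where $\Xi$ is all-pass. Let $G^0$ be the transfer function of the system with $x_j$ deleted. By superposition,
\[
G=G^0+\Xi\Psi\Theta,\qquad \Psi(s)=C_j(sI-A_{jj})^{-1}B_j,
\]
with the second term placed in $\dn j\times\up j$. The Hankel singular values of $\Psi$ are the $\tau_{j,i}$.

Let $\wh\Psi$ be the approximant of degree at most $r$ from (H3), with minimal realization $(\wh A,\wh B,\wh C,\wh D)$. Extend the system for $G^0$ by a state $\xi$ at $j$, with
\[
v=u_{\up j}+Fx_a,\qquad \dot\xi=\wh A\xi+\wh Bv,\qquad z=\wh C\xi+\wh Dv,
\]
and add $Kz$ to $\dot x_b$ and $z$ to $y_{\dn j}$. All new couplings lead from $\up j$ to $\dn j$, so the result is poset-causal. The diagonal blocks of its state matrix are $\wh A$ and the $A_{ii}$ with $i\ne j$, so this matrix is Hurwitz. Its transfer function is $\wh G=G^0+\Xi\wh\Psi\Theta$, and $\|G-\wh G\|_\infty=\|\Psi-\wh\Psi\|_\infty$.
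\end{proof}

\begin{rem}
Let $\cR$ and $\cN$ be the reachable and unobservable subspaces. The reduction in \cite{tHZ20} uses the spaces $\widetilde\cR_j=P_{\cX_j}\cR$ and $\overline\cN^j=\cX_j\cap\cN$. In the coordinates \eqref{eqNormal} they are the range of $\Gamma_j$ and the kernel of $\Omega_j$. So the number of nonzero $\tau_{j,i}$ equals $\dim\widetilde\cR_j-\dim(\widetilde\cR_j\cap\overline\cN^j)$. In these coordinates, the error-free case of Theorem \ref{T:Local} thus removes at least as many states at $j$ as \cite[Proposition 6.4]{tHZ20}.
\end{rem}

A reduction at $j$ changes the local Hankel singular values of the other nodes. To treat all nodes at once we use a different construction.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error bounds for coordinated linear systems}\label{S:Main}

For $\ep>0$ and an operator $T$ of finite rank, put
\[
\psi(T)=\psi_\ep(T)=\log\det(I+\ep^{-2}T^*T)=\sum_i\log\bigl(1+\si_i(T)^2/\ep^2\bigr).
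\]

\begin{thm}\label{T:Main}
Let $\cP$ be an out-forest or an in-forest, and let $G$ be $\cP$-causal. If $\ep>0$ and the integer $m\ge1$ satisfy $\psi_\ep(H)\le m/2$, then
\[
\cE_m(G)\le2\de_k+3\ep\,k^{1/4}m^{3/4},\qquad 1\le k\le m .
\]
\end{thm}

\begin{cor}\label{C:Main}
Let $\cP$ and $G$ be as in Theorem \ref{T:Main}.
\begin{itemize}
\item[(i)] If $k\ge1$, $\de_k>0$ and $m\ge k\max\{40,\,16\log(\de_0/\de_k)\}$, then
\[
\cE_m(G)\le\bigl(2+12(k/m)^{1/4}\bigr)\de_k<7\de_k .
\]
\item[(ii)] If $\si_i\le c\,i^{-\alpha}$ for all $i$, where $\alpha>1$, then $\cE_m(G)\le C_\alpha c\,m^{1-\alpha}$ for all $m\ge1$, with $C_\alpha$ depending only on $\alpha$.
\end{itemize}
\end{cor}

For fixed $k$ we can determine the growth of the required order.

\begin{thm}\label{T:Sharp}
Fix $k\ge1$ and $c>1$. Let $m(\La)$ be the least $m$ such that $\cE_m(G)\le c\de_k$ for every out-forest $\cP$ and every $\cP$-causal $G$ with $\de_k>0$ and $\log(\de_0/\de_k)\le\La$. Then, as $\La\to\infty$,
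\[
\bigl(k-o(1)\bigr)\frac{\La}{\log\La}\le m(\La)\le\bigl(2k\log(ek)+o(1)\bigr)\frac{\La}{\log\La}.
\]
The same holds with in-forests, or with chains, in place of out-forests.
\end{thm}

The proofs follow three lemmas, which do not involve the poset.

\subsection{Shift invariant subspaces}
Let $S_t$, $t\ge0$, be the right shifts on $L^2(\cU)=L^2(\BR_+;\cU)$. A closed subspace is \emph{admissible} if it has finite codimension and is invariant under all $S_t$. We regard the rows of a matrix function as elements of $L^2(\cU)$.

Suppose that the rows of $\phi$ form an orthonormal basis of a finite dimensional space that is invariant under all $S_t^*$. These operators form a continuous semigroup that tends strongly to zero. Hence
\begin{equation}\label{eqBasis}
\phi(t)=e^{\wh At}\wh B,\quad\text{with $\wh A$ Hurwitz and }\wh A+\wh A^\intercal+\wh B\wh B^\intercal=0 .
\end{equation}
By the rational case of the Beurling--Lax theorem, the orthogonal complement of this space is the range of the convolution operator with the square inner transfer function $\theta(s)=I-\wh B^\intercal(sI-\wh A^\intercal)^{-1}\wh B$.

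\begin{lem}\label{L:Admissible}
Let $G$ be stable and let $\cV$ be admissible.
\begin{itemize}
\item[(i)] Project each row of $g$ orthogonally onto $\cV$. The Laplace transform $E$ of the resulting function satisfies $\|E\|_\infty\le2\|H|_\cV\|_1$.
\item[(ii)] For each $d\ge1$ there is an admissible $\cV'\subseteq\cV$ with $\dim(\cV\ominus\cV')\le d$ and $\|H|_{\cV'}\|\le\si_{d+1}(H|_\cV)$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
Write $\cV=\Theta L^2(\cU)$, where $\Theta$ is the convolution operator of $\theta$. It is an isometry that commutes with the $S_t$. For each row $g_a$ of $g$ put $f_a=\Theta^*g_a$. The functions $S_t^*f_a=\Theta^*S_t^*g_a$ span a finite dimensional space. So the $f_a$ are the rows of the impulse response of a strictly proper stable function $F$. From
\[
(H\Theta u)_a(t)=\langle g_a,S_t\Theta u\rangle=\langle f_a,S_tu\rangle
\]
we see that $H\Theta=H_F$. Thus $H_F$ and $H|_\cV$ have the same singular values.

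The projection of $g_a$ onto $\cV$ is $\Theta f_a$. Hence $E=F\theta^\intercal$, and (i) follows from (H1). For (ii), let $\wh F$ be the approximant of $F$ of degree at most $d$ from (H2). The kernel of $H_{\wh F}$ is admissible and has codimension at most $d$. On this kernel $H_F$ has norm at most $\si_{d+1}(H_F)$. Take $\cV'=\Theta\ker H_{\wh F}$.
\end{proof}

For $\kappa>0$ and $N\ge1$ put
\[
\eta_N(T)=\min\bigl\{\ep^2e^{\psi(T)/N},\ e^\kappa\bigl(\ep^2+\si_{N+1}(T)^2\bigr)\bigr\}.
\]
Like $\psi$, this does not increase under restrictions and compressions. The next lemma flattens the singular values of a Hankel operator, at a cost in codimension that is paid for by a decrease of $\psi$.

\begin{lem}\label{L:Flat}
Let $G$ be stable, let $\cW$ be admissible and let $\ep,\kappa>0$. There is an admissible $\cV\subseteq\cW$ such that
\begin{gather}
\kappa\dim(\cW\ominus\cV)\le\psi(H|_\cW)-\psi(H|_\cV),\label{eqCost}\\
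\ep^2+\si_i(H|_\cV)^2\le\eta_N(H)\,(N/i)^\kappa\qquad\text{for all }1\le i\le N.\label{eqFlat}
\end{gather}
\end{lem}

\begin{proof}[\bf Proof]
Start with $\cV=\cW$. If for some $d\ge1$ the space $\cV'$ of Lemma \ref{L:Admissible}(ii) satisfies $\psi(H|_\cV)-\psi(H|_{\cV'})>\kappa d$, replace $\cV$ by $\cV'$ and repeat. Since $\psi\ge0$, the process stops, and the final space satisfies \eqref{eqCost}.

For this space put $x_i=\log(1+\si_i(H|_\cV)^2/\ep^2)$ and $\mu_d=(x_1+\cdots+x_d)/d$. Given $d$, the corresponding numbers for $\cV'$ are at most $\min\{x_i,x_{d+1}\}$. As the process has stopped,
\[
d(\mu_d-x_{d+1})\le\psi(H|_\cV)-\psi(H|_{\cV'})\le\kappa d .
\]
Therefore $\mu_d-\mu_{d+1}=(\mu_d-x_{d+1})/(d+1)\le\kappa/(d+1)$. Summing over $d=i,\ldots,N-1$ gives
\[
x_i\le\mu_i\le\mu_N+\kappa\log(N/i).
\]
Finally, $\mu_N\le\psi(H)/N$ and $\mu_N\le x_{N+1}+\kappa$. So $\ep^2e^{\mu_N}\le\eta_N(H)$, and \eqref{eqFlat} follows.
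\end{proof}

\begin{lem}\label{L:Increment}
Let $X$ and $Y$ be operators of finite rank on the same Hilbert space. For a closed subspace $\cV$ put $K=\left[\begin{smallmatrix}Y\\X\end{smallmatrix}\right]\big|_\cV$ and $\Delta(\cV)=\psi(K)-\psi(Y|_\cV)$. Then $\Delta(\cV)$ is nondecreasing in $\cV$, and for all $k\ge1$
\[
\Bigl(\sum_{i\le k}\si_i(X|_\cV)\Bigr)^2\le\Delta(\cV)\sum_{i\le k}\bigl(\ep^2+\si_i(K)^2\bigr).
\]
\end{lem}

\begin{proof}[\bf Proof]
Let $J$ be the inclusion of $\cV$, and put $Q=J(\ep^2I+J^*Y^*YJ)^{-1}J^*$. Then $\Delta(\cV)=\log\det(I+XQX^*)$. The formula
\[
\langle Qf,f\rangle=\sup_{v\in\cV}\bigl(2\langle f,v\rangle-\ep^2\|v\|^2-\|Yv\|^2\bigr)
\]
shows that $Q$, and hence $\Delta(\cV)$, is nondecreasing in $\cV$.

Next put $M=\ep^2I+K^*K$ and $T=XJM^{-1/2}$. Then
\[
\Delta(\cV)=-\log\det(I-T^*T)\ge\|T\|_2^2 .
\]
Let $(u_i,v_i)$ be Schmidt pairs for the nonzero values among the $k$ largest singular values of $XJ$. By Cauchy--Schwarz,
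\[
\sum_{i\le k}\si_i(XJ)=\sum_i\langle M^{1/2}v_i,T^*u_i\rangle\le\Bigl(\sum_i\langle Mv_i,v_i\rangle\Bigr)^{1/2}\|T\|_2 .
\]
By Ky Fan's maximum principle, $\sum_i\langle Mv_i,v_i\rangle\le\sum_{i\le k}(\ep^2+\si_i(K)^2)$.
\end{proof}

\subsection{Construction of the reduced system}

\begin{prop}\label{P:Core}
Let $\cP$ be an in-forest, let $G$ be $\cP$-causal and let $\ep,\kappa>0$. There is a $\wh G$ of $\cP$-order at most $\psi(H)/\kappa$ such that for all $1\le k\le N$
\[
\|G-\wh G\|_\infty\le2\de_k+2\Bigl(\psi(H)\,\eta_N(H)\sum_{i\le k}(N/i)^\kappa\Bigr)^{1/2}.
\]
\end{prop}

\begin{proof}[\bf Proof]
For $j\in P$, let $c$ run through the elements that cover $j$. Since $\cP$ is an in-forest, incomparable elements have disjoint upstream sets. So $\up j$ is the disjoint union of $\{j\}$ and the sets $\up c$, and the sets $\up r$ with $r$ minimal partition $P$. Put $H^j=H(\up j,\up j)$ and $X_j=H(j,\up j)$. Then
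\[
H^j=\begin{bmatrix}Y_j\\X_j\end{bmatrix},\qquad H=\bigoplus_{r\text{ minimal}}H^r,
\]
where $Y_j$ is $\bigoplus_cH^c$, extended by zero on $L^2(\cU_j)$. Let $\Delta_j$ be the function of Lemma \ref{L:Increment} for $X_j$ and $Y_j$. Its largest value is
\[
\beta_j=\Delta_j\bigl(L^2(\cU_{\up j})\bigr)=\psi(H^j)-\sum_c\psi(H^c).
\]
Every element that is not minimal covers exactly one element. Hence the sum of the $\beta_j$ telescopes:
\begin{equation}\label{eqTelescope}
\sum_{j\in P}\beta_j=\psi(H).
\end{equation}

\emph{Step 1: the subspaces.} Starting from the maximal elements, define admissible subspaces of $L^2(\cU_{\up j})$ as follows. Put
\[
\cW_j=L^2(\cU_j)\oplus\bigoplus_c\cV_c,
\]
and let $\cV_j\subseteq\cW_j$ be given by Lemma \ref{L:Flat}, applied to $G(\up j,\up j)$. Put $\cZ_j=\cW_j\ominus\cV_j$. By induction,
\begin{equation}\label{eqComplement}
L^2(\cU_{\up j})\ominus\cV_j=\bigoplus_{i\succeq j}\cZ_i .
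\end{equation}

\emph{Step 2: the number of states.} Let $f_j=\psi(H^j|_{\cV_j})$. We have $\psi(Y_j|_{\cW_j})=\sum_cf_c$. So \eqref{eqCost} gives
\[
\kappa\dim\cZ_j\le\Delta_j(\cW_j)+\sum_cf_c-f_j\le\beta_j+\sum_cf_c-f_j .
\]
Summing over $j$ and using \eqref{eqTelescope}, we find $\kappa\sum_j\dim\cZ_j\le\psi(H)$.

\emph{Step 3: the system.} Let the rows of $\phi_j$ be an orthonormal basis of $\cZ_j$, and stack the $\phi_j$ into a function $\phi$. The spaces \eqref{eqComplement} are invariant under all $S_t^*$. Hence $\phi$ has the form \eqref{eqBasis}, and $\wh A_{ji}=0$ unless $i\succeq j$. Since $\cZ_j\subseteq L^2(\cU_{\up j})$, the matrix $\wh B=\phi(0)$ has the same zero pattern. Let $g_j$ be the $j$-th block row of $g$. Put $\wh D=G(\infty)$ and
\[
\wh C_{ji}=\int_0^\infty g_j(t)\phi_i(t)^\intercal\,dt\quad\text{if }i\succeq j,\qquad \wh C_{ji}=0\quad\text{otherwise}.
\]
Then $(\wh A,\wh B,\wh C,\wh D)$ is a poset-causal system with $\dim\cZ_j$ states at $j$. Call its transfer function $\wh G$. By \eqref{eqComplement}, the $j$-th block row of $g-\wh C\phi$ is obtained by projecting the rows of $g_j$ onto $\cV_j$.

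\emph{Step 4: the error.} Lemma \ref{L:Admissible}(i), applied to each $G(j,\up j)$, yields
\[
\|G-\wh G\|_\infty\le2\Bigl(\sum_j\|X_j|_{\cV_j}\|_1^2\Bigr)^{1/2}.
\]
Put $\omega=\eta_N(H)\sum_{i\le k}(N/i)^\kappa$. By Lemma \ref{L:Increment} and \eqref{eqFlat}, the $k$ largest singular values of $X_j|_{\cV_j}$ have sum at most $(\beta_j\omega)^{1/2}$. Thus
\[
\|X_j|_{\cV_j}\|_1\le\de_k(X_j)+(\beta_j\omega)^{1/2}.
\]
Up to zero columns, the $X_j$ are the block rows of $H$. Minkowski's inequality, Lemma \ref{L:Blocks}(ii) and \eqref{eqTelescope} now give $\|G-\wh G\|_\infty\le2\de_k+2(\psi(H)\omega)^{1/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Main}]
By duality we may assume that $\cP$ is an in-forest. Apply Proposition \ref{P:Core} with $\kappa=1/2$ and $N=m$. The order is at most $m$. We have $\eta_m(H)\le\ep^2\sqrt e$ and $\sum_{i\le k}(m/i)^{1/2}\le2\sqrt{mk}$. So the error is at most $2\de_k+2e^{1/4}\ep k^{1/4}m^{3/4}$, and $2e^{1/4}<3$.
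\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C:Main}]
(i) Put $\rho=\de_0/\de_k\ge1$ and $t=m/k$. For $t\ge40$ we have $\log(1+t/4)\le t/16$. Hence
\begin{equation}\label{eqElementary}
\log(1+\rho t/4)\le\log\rho+\log(1+t/4)\le t/8 .
\end{equation}
We use $\log(1+x^2)\le2\log(1+x)$ and concavity for the first $k$ terms of $\psi$, and $\log(1+x^2)\le x$ for the others. This gives, for every $\ep>0$,
\begin{equation}\label{eqPsi}
\psi_\ep(H)\le2k\log\Bigl(1+\frac{\de_0}{k\ep}\Bigr)+\frac{\de_k}{\ep}.
\end{equation}
For $\ep=4\de_k/m$ both terms are at most $m/4$, by \eqref{eqElementary}. Now apply Theorem \ref{T:Main}.

(ii) We have $\psi_\ep(H)\le I_\alpha(c/\ep)^{1/\alpha}$, where $I_\alpha=\int_0^\infty\log(1+x^{-2\alpha})\,dx$. Apply Theorem \ref{T:Main} with $\ep=c(2I_\alpha/m)^\alpha$ and $k=m$, and note that $\de_m\le c\,m^{1-\alpha}/(\alpha-1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Sharp}]
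The lower bound is proved, on chains, in Example \ref{E:Chain} below. For the upper bound we may assume that $\cP$ is an in-forest and that $\La$ is large. We first cut the forest into pieces with small tails, which allows us to take $\kappa$ large. Define $q$, $\ep$ and $\kappa$ by
\[
q=\lceil\La/\log^2\La\rceil,\qquad \ep=\de_k/q,\qquad (ek)^\kappa=\La/\log^5\La .
\]
By \eqref{eqPsi}, $\psi(H)\le2k\log(1+qe^\La)+q=(2k+o(1))\La$.

By Lemma \ref{L:Blocks}(ii) there are no $q$ disjoint connected sets $S$ with $\de_k(H(S,S))>\ep$. By Lemma \ref{L:Forest}(ii) we can mark fewer than $q$ nodes so that $\de_k(H(S,S))\le\ep$ for every component $S$ of the unmarked nodes. For marked $v$, let $J_v$ be the set of those $j$ for which $v$ is the greatest marked element of the chain $\dn j$. If $j\succeq i$, then the path from $j$ to $i$ either stays in one component or meets a marked node. Hence
\[
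G=\sum_SG[S,S]+\sum_{v\text{ marked}}G[\dn v,J_v].
\]

Approximate each $G(\dn v,J_v)$ by (H3), with at most $k$ states placed at $v$. The sets $J_v$ are disjoint. As in Proposition \ref{P:Trivial}, the second sum is thereby approximated within $\de_k$, using at most $kq$ states.

Apply Proposition \ref{P:Core} with $N=k$ to each $G(S,S)$. By Lemmas \ref{L:Forest}(i) and \ref{L:Blocks}(i), we have $\sum_S\psi(H(S,S))\le\psi(H)$. So this takes at most $\psi(H)/\kappa$ states in total. Since $\si_{k+1}(H(S,S))\le\ep$, we have $\eta_k(H(S,S))\le2e^\kappa\ep^2$. The error on each component, and hence on their direct sum, is therefore at most
\[
2\ep+2\ep\bigl(2k\,\psi(H)\,(ek)^\kappa\bigr)^{1/2}=O\bigl((\log\La)^{-1/2}\bigr)\de_k .
\]
For large $\La$, depending only on $k$ and $c$, the total error is at most $c\de_k$. The order is at most
\[
kq+\psi(H)/\kappa\le\bigl(2k\log(ek)+o(1)\bigr)\La/\log\La .\qedhere
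\]
\end{proof}

\subsection{Two examples}
The Hankel operator of $2\lambda/(s+\lambda)$, with $\lambda>0$, has rank one and norm one. So for a constant matrix $M$, the Hankel singular values of $2\lambda M/(s+\lambda)$ are the singular values of $M$. Note also that in \eqref{eqSys} the entry $G(i,j)$ only involves the states at nodes $v$ with $j\succeq v\succeq i$. In particular, $G(j,j)$ has degree at most $\dim\cX_j$.

\begin{ex}\label{E:Chain}
Let $\cP$ be the chain $1\succ2\succ\cdots\succ p$ with $p\ge2$, let $k\ge1$ and $c\ge1$, and put $a=2ckp$. With $Z$ the lower shift on $\BR^p$, consider
\[
G(s)=\frac{2}{s+1}\,(I-aZ)^{-1}\otimes I_k .
\]
We have $\|I-aZ\|\le a+1$, and $\|(I-aZ)x\|\ge(a-1)\|x\|$ on the hyperplane $x_p=0$. So all singular values of $(I-aZ)^{-1}$ except the first lie between $1/(a+1)$ and $1/(a-1)$. The first is at most $2a^{p-1}$. Hence
\[
c\de_k\le\frac{ck(p-1)}{a-1}<1,\qquad \frac{\de_0}{\de_k}\le1+2a^{p-1}(a+1)\le a^{p+1}.
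\]
A poset-causal system with fewer than $kp$ states has fewer than $k$ states at some node $j$. Since $H(j,j)$ has $k$ singular values equal to one, we get
\[
\cE_{kp-1}(G)\ge1>c\de_k .
\]
So the order in Proposition \ref{P:Trivial} cannot be lowered. Given $\La$, take the largest $p$ with $(p+1)\log(2ckp)\le\La$. Then $p\sim\La/\log\La$, which proves the lower bound in Theorem \ref{T:Sharp}.
\end{ex}

\begin{ex}\label{E:Bipartite}
This is a larger version of the obstruction in \cite{LKR13}. Let $\cP$ have $2m$ maximal elements, each with one input, and $2m$ minimal elements, each with one output. Let every maximal element lie above every minimal one, and let all entries of $G$ equal $1/(m(s+1))$. Then $\si_1=1$ and $\de_1=0$. In a system with at most $m$ states, at least $m$ maximal and $m$ minimal nodes have no state. The corresponding submatrix of its transfer function is constant. Hence $\cE_m(G)\ge1/2$. On the other hand, $\psi_\ep(H)=m/2$ for $\ep=(e^{m/2}-1)^{-1/2}$. So Theorem \ref{T:Main} fails for general posets, whatever the absolute constants.
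\end{ex}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Other posets}\label{S:Other}

The first part of the next theorem allows information to split and merge any number of times, as long as the Hasse diagram has no cycles.

\begin{thm}\label{T:Other}
Let $G$ be $\cP$-causal, let $\ep>0$ and let $m\ge1$ be an integer.
\begin{itemize}
\item[(i)] Suppose that the Hasse diagram of $\cP$ is a forest. If $\sum_i\log(1+\si_i/\ep)\le m/4$, then $\cE_{2m}(G)\le8\ep m$. In particular, $\cE_{2m}(G)\le64\de_k$ for $k$ and $m$ as in Corollary \ref{C:Main}(i).
\item[(ii)] Suppose that $\cP$ has no antichain with more than $w$ elements. If $\psi_\ep(H)\le m/2$, then $\cE_{wm}(G)\le2\de_k+3\sqrt w\,\ep k^{1/4}m^{3/4}$ for $1\le k\le m$.
\end{itemize}
\end{thm}

\begin{proof}[\bf Proof]
(i) First let $\cP$ be an in-forest. The hypothesis gives $\psi_\ep(H)\le m/2$, and $\si_i\le\ep$ for $i>m$. As $x\log2\le\log(1+x)$ on $[0,1]$, we get $\de_m\le\ep m/2$. Theorem \ref{T:Main} with $k=m$ yields
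\begin{equation}\label{eqFour}
\cE_m(G)\le4\ep m .
\end{equation}

In general, root each tree of the Hasse diagram. Call a node \emph{inward} if it is a root or lies upstream of its parent, and \emph{outward} otherwise. Let $T_v$ be the subtree rooted at $v$, and put $I_v=T_v\cap\up v$ and $O_v=T_v\cap\dn v$. A node of $T_v$ lies in $I_v$ exactly when all nodes on its path to $v$, except possibly $v$, are inward. The same holds for $O_v$ and outward nodes. Each pair $(i,j)$ with $j\succeq i$ lies in exactly one set $O_v\times I_v$, namely for the top node $v$ of the path from $j$ to $i$. So $G=G'+G''$, where
\[
G'=\sum_{v\text{ inward}}G[O_v,I_v],\qquad G''=\sum_{v\text{ outward}}G[O_v,I_v].
\]

We claim that $G'$ and $G''$ both satisfy the hypothesis on the singular values. Let $h(v)$ be the number of changes between inward and outward along the path from the root to $v$. It is even exactly when $v$ is inward. Let $(i,j)\in O_v\times I_v$. If $v$ is inward, then $h(j)=h(v)$ and $h(i)-h(v)\in\{0,1\}$. If $v$ is outward, then $h(i)=h(v)$ and $h(j)-h(v)\in\{0,1\}$. Thus
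\[
\lceil h(j)/2\rceil-\lfloor h(i)/2\rfloor=
\begin{cases}0&\text{if $v$ is inward},\\1&\text{if $v$ is outward}.\end{cases}
\]
Group the outputs by $\lfloor h/2\rfloor$ and the inputs by $\lceil h/2\rceil$. Then $H$ is block bidiagonal, and its two diagonals are $H_{G'}$ and $H_{G''}$. After shifting the labels of the columns if necessary, each is the diagonal of a block triangular matrix. Lemma \ref{L:Blocks}(i) proves the claim.

Let $\cP'$ be the order on $P$ generated by the edges from inward nodes to their parents. It is an in-forest, in which the upstream set of $v$ is $I_v$. The sets $O_v$ with $v$ inward partition $P$. If the outputs in $O_v$ are assigned to $v$, then $G'$ is $\cP'$-causal, and \eqref{eqFour} applies to it. A system over $\cP'$ becomes a system over $\cP$ when the outputs are returned to their own nodes, because $O_v\subseteq\dn v$. Hence $\cE_m(G')\le4\ep m$.

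In the dual poset the outward nodes become inward, and $I_v$ and $O_v$ change places. So the same argument applies to $(G'')^\intercal$, and $\cE_{2m}(G)\le8\ep m$.

For the last assertion take $\ep=8\de_k/m$. With $\rho$ and $t$ as in \eqref{eqElementary},
\[
\sum_i\log(1+\si_i/\ep)\le k\log(1+\rho t/8)+m/8\le m/4 .
\]

(ii) By Dilworth's theorem \cite{D50}, $P$ is a disjoint union of at most $w$ chains $Q$. Assign the output at $i$ to the least element of $Q\cap\up i$. If this set is empty, then $G(i,Q)=0$ and we omit that output. Now $G(P,Q)$ is causal over the chain $Q$, and systems over $Q$ give systems over $\cP$ as before. By Theorem \ref{T:Main},
\[
\cE_m(G[P,Q])\le2\de_k(H(P,Q))+3\ep k^{1/4}m^{3/4}.
\]
These errors occupy disjoint columns. Minkowski's inequality and Lemma \ref{L:Blocks}(ii) complete the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
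\section{Geometric means of Hankel singular values}\label{S:Geo}

We turn to the counterpart of (H2). Recall that $\ga_k=(\si_1\cdots\si_k)^{1/k}$.

\begin{thm}\label{T:Geo}
Let $k\ge1$.
\begin{itemize}
\item[(i)] Let $\si_1\ge\cdots\ge\si_n>0$ with $n\ge k$. On the chain with $n$ elements there is a causal function $G(s)=2M/(s+1)$ of $\cP$-order $n$, with these Hankel singular values, such that $\|H_G-H_{\wh G}\|\ge\ga_k$ for all $\wh G$ of $\cP$-order less than $k$. In particular, $\cE_{k-1}(G)\ge\ga_k$.
\item[(ii)] If $\cP$ is a chain and $G$ has $\cP$-order $k$, then $\cE_{k-1}(G)\le\ga_k$.
\item[(iii)] If $\cP$ is an out-forest or an in-forest and $G(s)=D+2\lambda M/(s+\lambda)$, with $\lambda>0$, is $\cP$-causal, then $\cE_{k-1}(G)\le\ga_k$.
\item[(iv)] Let the Hasse diagram of $\cP$ be a forest, let $G$ be $\cP$-causal and put $\ell=\lceil\log_2k\rceil$. Then some $\wh G$ of $\cP$-order at most $(k-1)\ell$ satisfies $\|H_G-H_{\wh G}\|\le(\ell+1)\ga_k$.
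\end{itemize}
\end{thm}

By (i), the bounds in (ii) and (iii) are attained for every list of positive Hankel singular values. The proof of (iii) amounts to an Eckart--Young theorem for matrices with the zero pattern of a rooted forest. The splitting in (iv) is a tree version of the dyadic splitting used for triangular truncation \cite{KP70}.

\begin{proof}[\bf Proof]
(i) There is a real lower triangular $k\times k$ matrix $M_0$ with singular values $\si_1,\ldots,\si_k$ whose diagonal entries all equal $\ga_k$, see \cite{H54,JHL05}. Let $M$ be the direct sum of $M_0$ and $\operatorname{diag}(\si_{k+1},\ldots,\si_n)$. Then $G$ has the poset-causal realization $(-I,I,2M,0)$. A system with fewer than $k$ states has no state at some node $j\le k$. Then $\wh G(j,j)$ is constant, while $\|H_G(j,j)\|=\ga_k$.

\smallskip
(ii) Take a poset-causal realization with $k$ states. On a chain, the matrices $\Gamma_j$ are the successive Schur complements of $\Gamma$, taken from the top. The $\Omega_j$ are those of $\Omega$, taken from the bottom. Hence
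\[
\prod_{j}\prod_{i\le\dim\cX_j}\tau_{j,i}^2=\prod_j\det\Gamma_j\det\Omega_j=\det(\Gamma\Omega)=\ga_k^{2k}.
\]
So the smallest of these $k$ local Hankel singular values is at most $\ga_k$. Remove the corresponding state by Theorem \ref{T:Local}.

\smallskip
(iii) Assume that $\cP$ is an in-forest, and put $M^j=M(\up j,\up j)$. We imitate Proposition \ref{P:Core} inside the finite dimensional spaces $\cU_{\up j}$. Put $\cW_j=\cU_j\oplus\bigoplus_c\cV_c$, where $c$ runs through the elements covering $j$. Let $\cZ_j$ be spanned by the right singular vectors of $M^j|_{\cW_j}$ for singular values greater than $\ga_k$. Put $\cV_j=\cW_j\ominus\cZ_j$ and $\cZ_j'=M^j\cZ_j$. Then
\[
\|M^j|_{\cV_j}\|\le\ga_k,\qquad M^j\cV_j\perp\cZ_j',\qquad \cU_{\up j}\ominus\cV_j=\bigoplus_{i\succeq j}\cZ_i .
\]
Let $x\in\cZ_j$ and $j\not\succeq i$. The component of $x$ in $\cU_{\up i}$ lies in $\cV_i$: by construction if $i\succ j$, and because it is zero otherwise. So the component of $Mx$ in $\cY_{\up i}$ lies in $M^i\cV_i$ and is orthogonal to $\cZ_i'$. It follows that the spaces $\cZ_j'$ are mutually orthogonal, and that the compression of $M$ from $\bigoplus\cZ_j$ to $\bigoplus\cZ_j'$ is block triangular. All singular values of its diagonal blocks exceed $\ga_k$. If there were $k$ of them, Lemma \ref{L:Blocks}(i) would give $\ga_k^k<\si_1\cdots\si_k$. Hence $\sum_j\dim\cZ_j<k$.

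Next we construct, one block row at a time, a matrix $E$ with the zero pattern of $\cP$ such that $E^j=E(\up j,\up j)$ has norm at most $\ga_k$ and agrees with $M^j$ on $\cV_j$. The rows of $E^j$ other than row $j$ form $\bigoplus_cE^c$, extended by zero on $\cU_j$. This operator has norm at most $\ga_k$, and it agrees with the same rows of $M^j$ on $\cW_j\supseteq\cV_j$. The only part of $E^j$ still to be chosen is row $j$ on $\cU_{\up j}\ominus\cV_j$. Parrott's theorem \cite{P78} states that a $2\times2$ block matrix whose first row and first column have norm at most $\ga_k$ can be completed with norm at most $\ga_k$. This provides $E^j$. In the end $\|E\|\le\ga_k$, since $E$ is the direct sum of the $E^r$ with $r$ minimal.

Row $j$ of $L=M-E$ is supported on $\up j$ and vanishes on $\cV_j$. So $L=\wh C\wh B$, where block row $i$ of $\wh B$ is the orthogonal projection onto $\cZ_i$, and $\wh C_{ji}=L(j,P)|_{\cZ_i}$ if $i\succeq j$ and is zero otherwise. The poset-causal system $(-\lambda I,2\lambda\wh B,\wh C,D+E)$ has fewer than $k$ states. Its error is $E(\lambda-s)/(\lambda+s)$, which has norm at most $\ga_k$.

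\smallskip
(iv) By Lemmas \ref{L:Forest}(i) and \ref{L:Blocks}(i), the following holds.
\begin{itemize}
\item[$(*)$] For disjoint connected sets $S$, the operators $H(S,S)$ together have at most $k-1$ singular values greater than $\ga_k$.
\end{itemize}
By Lemma \ref{L:Forest}(ii) we can mark at most $k-1$ nodes so that $\|H(S,S)\|\le\ga_k$ for every connected set $S$ without marked nodes.

Start with the components of the Hasse diagram and perform $\ell$ rounds. In a round, choose in each current component $S$ a node $v$ such that every component $S'$ of $S\setminus\{v\}$ contains at most half of the marked nodes of $S$. Every tree has such a node. A directed path in $S$ either passes through $v$ or stays in one $S'$. Hence
\[
G[S,S]=G[S\cap\dn v,\,S\cap\up v]+\sum_{S'}G[S',S'] .
\]
By (H2), the first term can be approximated within $\ga_k$ in the Hankel norm, with states placed at $v$. The number of states is at most the number of singular values of $H(S,S)$ greater than $\ga_k$. By $(*)$ a round uses at most $k-1$ states. Its error is a direct sum, and so has Hankel norm at most $\ga_k$. The sets $S'$ are the components for the next round.

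After $\ell$ rounds no component contains a marked node, because $k-1<2^\ell$. Replacing the remaining terms $G[S,S]$ by their values at infinity adds at most $\ga_k$ to the error.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

A stable poset-causal system can be close to a system with $k$ states and still require $k$ states at every node of any comparably accurate poset-causal model. For coordinated linear systems and their duals we have bounded this effect independently of the size of the network. The classical error bound is recovered up to an absolute constant with $O(k+k\log(\de_0/\de_k))$ states, and for fixed $k$ the worst-case growth of the order has been determined up to a constant factor. The first bound extends to every poset whose Hasse diagram is a forest, but not uniformly to all posets.

Two gaps remain. The constants in Theorem \ref{T:Sharp} differ by the factor $2\log(ek)$. We also do not know whether the logarithmic factors in Theorem \ref{T:Geo}(iv) can be replaced by absolute constants.

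\end{document}
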